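# A Short Proof of the Welfare Guarantee for First-Price Savings Circles

Claude

*Autonomous unpublished manuscript*

## Abstract

In a first-price rotating savings and credit association (rosca), a pot is auctioned in every round and the winning bid is shared among the other members. Abebe, Eck, Ikeokwu, and Taggart (2022) bounded the price of anarchy of this game by $(2e+1)e/(e-1)\approx 10.18$, even when members overbid. Their setting has full information, quasilinear utilities, nonnegative values that do not increase over time, and a deterministic order of winners. We give a short proof in the same setting, using two deviations and one count over pairs of rounds. The constant improves to $4$ for pure equilibria with deterministic tie-breaking, and to $7$ for randomized equilibria with a deterministic order of winners. The pure-equilibrium argument also extends to nonlinear costs for money whose slope lies between two positive constants.

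## 1 Introduction

A rosca lets a group save and borrow without a bank. Its members pay into a common pot at regular meetings, and each member takes the pot home exactly once. Early turns are more valuable than late ones, so many groups sell the turns by auction and return the proceeds to the members as rebates.

The economic theory of roscas includes work by Besley, Coate, and Loury (1993) and Kovsted and Lyk-Jensen (1999). Abebe et al. (2022) brought worst-case welfare analysis to the subject. Their main unconditional guarantee for sequential auctions (their Theorem 3) is that first-price roscas have price of anarchy at most $(2e+1)e/(e-1)$. The difficulty comes from the rebates. A participant may pay more than a pot is worth in order to collect rebates later, so a price need not be bounded by the winner's value.

Their proof, the only one we know of, has three layers. It starts from the smoothness of the single-item first-price auction (Syrgkanis and Tardos 2013). A composition lemma then transfers smoothness to the rosca. Finally, a backward induction bounds each price by a geometrically weighted sum of values, which gives a bound on total payments.

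In this work, we show that all three layers can be dropped. A participant who wants round $t$ is at least as happy with any earlier round, so only the *lowest price up to round $t$* matters. These lowest prices are covered by the rebates that participants collect before they win. We never need to bound overbidding or total payments.

Our results are as follows. With quasilinear participants, every pure equilibrium under deterministic tie-breaking achieves at least $1/4$ of the optimal welfare (Theorem 1). Abebe et al. work under the convention that participant $t$ wins round $t$, which presupposes a deterministic order of winners. To cover every equilibrium that this convention allows, we also prove a ratio of $7$ for randomized equilibria with such an order (Theorem 2). The convention cannot simply be removed, since no constant bound holds under random tie-breaking (Example 1). Finally, Abebe et al. ask whether their first-price guarantee extends to nonlinear utilities without a no-overbidding assumption. Under their bounded-slope condition, we show that it does for pure equilibria with deterministic tie-breaking (Theorem 3).

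Both of our deviations have appeared before. Paes Leme, Syrgkanis, and Tardos (2012) analyze sequential auctions without rebates by having a bidder follow the equilibrium and then outbid one winner. Abebe et al. use decreasing values to handle participants who win early, in an argument that draws on Kesselheim, Kleinberg, and Tardos (2015). They also use the deviation to zero bids, to bound a price in terms of *future* rebates. We instead use it to bound *past* rebates, which we compare with the running minimum of the prices.

## 2 Model and Preliminaries

There are $n\ge 2$ participants and $n$ rounds. Participant $i$ has value $v_i^t$ for receiving the pot in round $t$, where
$$v_i^1\ge v_i^2\ge\dots\ge v_i^n\ge 0 .$$
Values are commonly known. The regular contributions to the pot are fixed, so we omit them from utilities.

**Definition 1.** In each round of a *first-price rosca*, every participant who has not yet won submits a nonnegative bid. A highest bidder receives the pot and pays their bid, which we call the *price*. Each of the other $n-1$ participants, including past winners, receives a $1/(n-1)$ share of the price as a *rebate*.

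Except in Section 3.3, utilities are *quasilinear*: a participant's utility is the value of their pot, minus its price, plus all their rebates. After each round, an arbitrary deterministic monitoring scheme discloses information about the bids. A strategy chooses bids based on what the participant has observed. In a *Nash equilibrium*, nobody gains by changing strategy. We do not require subgame perfection.

When the order of winners in an equilibrium is deterministic, we number the participants so that $t$ wins round $t$. We write $p_t$ for the price in round $t$ and $u_i$ for the utility of participant $i$. Payments and rebates cancel, so the equilibrium welfare is
$$W=\sum_i u_i=\sum_i v_i^i. \tag{1}$$
The optimal welfare $\mathrm{OPT}$ is the largest total value of a matching of participants to rounds. The *price of anarchy* is the worst ratio $\mathrm{OPT}/W$ over the equilibria under consideration.

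**Roadmap.** Section 3.1 contains the main argument. Sections 3.2 and 3.3 adapt it to randomized play and nonlinear utilities. The appendices treat random winners and other auction formats.

## 3 First-Price Roscas

The analysis has two steps, both stated in terms of the lowest price so far,
$$q_t=\min_{s\le t}p_s .$$
We first bound values using the $q_t$, and then bound the $q_t$ using welfare.

### 3.1 Pure Equilibria

Fix a pure Nash equilibrium under any deterministic tie-breaking rule. Every $u_i$ is nonnegative, since a participant can always bid $0$.

**Lemma 1.** *For every participant $i$ and round $t$, we have $v_i^t\le v_i^i+u_i+q_t$.*

*Proof.* If $t\ge i$, then $v_i^t\le v_i^i$. If $t<i$, choose $s\le t$ with $p_s=q_t$. Let $i$ follow the equilibrium before round $s$ and then bid $p_s+\varepsilon$. The other bids in round $s$ are unchanged, so $i$ wins it. Rebates are nonnegative, so
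$$u_i\ge v_i^s-p_s-\varepsilon\ge v_i^t-q_t-\varepsilon$$
for every $\varepsilon>0$. ∎

**Lemma 2.** $\sum_t q_t\le 2W$.

*Proof.* Participant $t$ can follow the equilibrium before round $t$ and bid $0$ from then on. They pay nothing and keep the rebates already received, so
$$u_t\ge\frac1{n-1}\sum_{s<t}p_s. \tag{2}$$
For each pair of rounds $s<t$, both $q_s$ and $q_t$ are at most $p_s$. Every round belongs to $n-1$ pairs, so
$$(n-1)\sum_t q_t=\sum_t\sum_{s<t}(q_s+q_t)\le 2\sum_t\sum_{s<t}p_s\le 2(n-1)\sum_t u_t .\qquad ∎$$

**Theorem 1.** *With quasilinear participants and deterministic tie-breaking, every pure Nash equilibrium of a first-price rosca satisfies $\mathrm{OPT}\le 4W$.*

*Proof.* Sum Lemma 1 over the pairs $(i,t)$ of an optimal matching, and apply (1) and Lemma 2:
$$\mathrm{OPT}\le\sum_i v_i^i+\sum_i u_i+\sum_t q_t\le W+W+2W.\qquad ∎$$

### 3.2 Randomized Equilibria

When prices are random, a participant may not know which bid to beat. The standard remedy is to bid half of one's value (see Roughgarden, Syrgkanis, and Tardos 2017).

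**Theorem 2.** *With quasilinear participants, every possibly randomized Nash equilibrium of a first-price rosca whose order of winners is deterministic satisfies $\mathrm{OPT}\le 7W$.*

*Proof.* Let $p_t$ and $u_i$ now denote expectations, and again set $q_t=\min_{s\le t}p_s$. Equations (1) and (2) still hold, and hence so does Lemma 2.

For $s<i$, let $i$ follow the equilibrium before round $s$, bid $v_i^s/2$ in that round, and bid $0$ afterwards. If $i$ wins round $s$, their utility is at least $v_i^s/2$. Otherwise their utility is nonnegative, and the highest opposing bid is at least $v_i^s/2$. That bid is the realized equilibrium price of round $s$. Taking expectations gives $u_i\ge v_i^s/2-p_s$.

As in Lemma 1, it follows that $v_i^t\le v_i^i+2u_i+2q_t$ for all $i$ and $t$. Summing over an optimal matching gives $\mathrm{OPT}\le W+2W+4W$. ∎

Since $7<(2e+1)e/(e-1)$, this proves the first-price theorem of Abebe et al.

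### 3.3 Extension to Nonlinear Utilities

Suppose now that a net payment of $p$ in a round costs a participant $C(p)$, where rebates count as negative payments. Utility is the value of the pot minus the sum of these costs. Welfare is $W=\sum_i u_i$, and $\mathrm{OPT}$ is still the value of an optimal matching. The second equality in (1) may fail, but we can do without it.

**Theorem 3.** *Suppose $C(0)=0$ and $0<\alpha\le C'\le\beta$. With deterministic tie-breaking, every pure Nash equilibrium of a first-price rosca satisfies $\mathrm{OPT}\le(1+4\beta/\alpha)W$.*

*Proof.* A rebate $r$ is worth at least $\alpha r$, so (2) holds with a factor $\alpha$ on the right. The count in Lemma 2 then gives $\sum_t q_t\le 2W/\alpha$.

Next, $u_i\ge v_i^s-\beta p_s$ whenever $s\le i$. For $s<i$ this follows by outbidding as in Lemma 1, and for $s=i$ it follows from the equilibrium outcome itself. Taking $s$ to be a cheapest round up to $\min(i,t)$, we obtain
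$$v_i^t\le u_i+\beta q_{\min(i,t)}\le u_i+\beta(q_i+q_t).$$
Summing over an optimal matching gives $\mathrm{OPT}\le W+2\beta\sum_t q_t\le(1+4\beta/\alpha)W$. ∎

## 4 Discussion and Conclusion

Rebates encourage overbidding, but they also explain why its harm is limited. If some early round is cheap, then any later winner could have bought it. If all early rounds are expensive, then later winners collect large rebates that they are free to keep.

Two questions remain. We do not know the best constant in Theorem 1. We also leave open the case of mixed equilibria with a random order of winners, when all bids are disclosed and ties follow a fixed priority.

## A An Example with Random Winners

The following example shows that no constant guarantee covers all equilibria with a random order of winners. Random tie-breaking is also known to destroy welfare guarantees in simultaneous auctions with budgets (Azar et al. 2015).

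**Example 1.** Let $k\ge3$ and $n=3k^2$. Utilities are quasilinear, all bids are disclosed, and ties are broken uniformly at random. There are $k$ *investors*, with value $n$ in rounds $1,\dots,k+2$ and value $0$ afterwards. The other $n-k$ participants are *savers*, with value $0$ throughout.

The remaining savers bid $n-1$ in rounds $1,\dots,k$, and the remaining investors bid $n-1$ in rounds $k+1$ and $k+2$. All other bids are $0$. If a saver departs from this plan, everyone bids $0$ in all later rounds. Departures by investors are ignored.

An investor who follows the plan earns exactly $1$ in each of the first $k+2$ rounds, whether by winning or through the rebate. No deviation earns more, because the highest opposing bid in each of these rounds is $n-1$. Later rounds offer neither value nor rebates.

A saver who first departs in round $t\le k+2$ earns at most $1$ from that round onward. If $t>k$, following the plan earns at least $1$. If $t\le k$, let $j=k-t+1$. The saver wins one of the $j$ remaining lotteries with probability at most $j/(n-2k)$, and winning is worse than receiving the rebate by $n$. Following the plan therefore earns, in expectation, at least
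$$j+2-\frac{nj}{n-2k}=2-\frac{2kj}{n-2k}\ge 2-\frac{2k^2}{3k^2-2k}\ge1 .$$
Departures after round $k+2$ gain nothing.

The plan is thus a Nash equilibrium. Its welfare is $2n$ while $\mathrm{OPT}=kn$, so the ratio is $k/2=\sqrt{n/12}$.

## B Other Auction Formats

The remaining guarantees of Abebe et al. for quasilinear sequential roscas assume *no overbidding*: the winning bid $B_t$ in round $t$ is at most $v_t^t$. For pure equilibria with deterministic tie-breaking, the argument of Lemma 1 recovers these too.

In a second-price rosca, outbidding $B_t$ gives
$$v_i^t\le v_i^i+u_i+B_t\le v_i^i+u_i+v_t^t.$$
Summing over an optimal matching yields their bound $\mathrm{OPT}\le3W$. The same bound holds for first-price roscas with no overbidding.

More generally, suppose each round runs a deterministic auction in which losers pay nothing, the winner pays between $0$ and their bid, and some bid guarantees zero payment. Suppose also that the auction is $(\lambda,\mu_1,\mu_2)$-*smooth*, with $0<\lambda\le1$ and $\mu_1,\mu_2\ge0$. This means that for all values and bids there are randomized unilateral deviations whose expected utilities, before rebates, sum to at least
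$$\lambda\cdot(\text{highest value})-\mu_1\cdot(\text{price})-\mu_2\cdot(\text{winning bid}).$$

For $t<i$, we use the deviation of Abebe et al. Apply smoothness to the equilibrium bids of round $t$, with value $v_i^t$ for $i$ and value $0$ for everyone else. The other bidders' terms are nonpositive, so the deviation of $i$ alone meets the bound. Participant $i$ can follow the equilibrium before round $t$, play this deviation, and pay nothing afterwards. Hence $u_i\ge\lambda v_i^t-(\mu_1+\mu_2)v_t^t$.

For $t\ge i$, we have $v_i^t\le v_i^i$ and $u_i\ge0$. In both cases,
$$\lambda v_i^t\le v_i^i+u_i+(\mu_1+\mu_2)v_t^t .$$
Summing over an optimal matching gives $\mathrm{OPT}\le(2+\mu_1+\mu_2)W/\lambda$, which is the bound in their Theorem 2.
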